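# The Cost of Partial Differential Privacy over Many Bills

Claude

*Autonomous unpublished manuscript*

**Abstract.** To allow noise that never lowers a bill, Danezis, Kohlweiss and Rial introduced partial differential privacy: the privacy loss is at most $\epsilon$, except that with probability at most $\delta$ it is infinite. We ask whether this $\delta$ is as useful as the $\delta$ of approximate differential privacy.

First, we show that hiding one unit of consumption in each of $k$ bills of size at most $N$ costs $\Theta(\min\{N,\,k/\epsilon,\,\sqrt k/\delta\})$ per bill, for large $k$ and $N$, $\epsilon\le1$ and $e^{-k}\le\delta\le 1/100$. The $k/\epsilon$ barrier of pure privacy thus persists until $\delta$ is of order $\epsilon/\sqrt k$. The lower bound even allows large finite losses, provided none lies in $(\epsilon,2\epsilon]$, and it fails if this interval is replaced by $(\epsilon,2\epsilon)$. Second, when only one of $n$ records has to be hidden, approximate privacy can be converted to partial privacy. For constant privacy budgets this multiplies $\delta$ by $O(n)$, and we prove that the factor $n$ is necessary.

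## 1 Introduction

A customer who pays for metered usage reveals something about that usage with every bill. Danezis, Kohlweiss and Rial [1] propose to hide it by overpaying a random amount. Since the payment must cover the bill, a low payment rules out a high consumption. Their definition therefore lets an output exclude a neighbouring data set with small probability. Every output that is possible under both data sets must still have a likelihood ratio of at most $e^\epsilon$.

This matches a common informal reading of approximate differential privacy [2], in which $\delta$ is the probability of an outright failure. The main benefit of approximate privacy is that $k$ releases need noise of order $\sqrt k$ rather than $k$ [3]. It is natural to ask whether a mechanism that can only fail outright gets the same benefit.

We give two answers. When the protected activity can affect every bill, it does not: we determine the optimal cost up to constant factors, and we find its leading constant when $\delta$ is small and $N$ is large (Theorem 1). When the protected activity is a single record, a mechanism that inspects the records can recover the benefit, and we determine how much this conversion costs in $\delta$ (Theorem 2).

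Our running example extends the leased computing cloud of [1]. An agency runs a sensitive one-hour job in some of $k$ billing periods, and wants to hide the whole schedule. We measure money in units of one hour at full load. As a benchmark, the agency can always pay for all $N$ hours of each period.

**Discussion of earlier work.** For two data sets, every approximately private mechanism is a post-processing of one whose losses are $\epsilon$ or infinite [4]. A separation must therefore use many data sets at once. Infinite losses are tracked separately in privacy accounting [5], but we know of no lower bound that exploits the absence of intermediate losses.

Packing arguments give error $\Omega(k/\epsilon)$ for $k$ counts under pure privacy [6, 7]. These arguments, and recent reductions from approximate to pure privacy [8], need $\delta$ to be exponentially small in $k$. For larger $\delta$, the best bound available for partial privacy was the one it inherits from approximate privacy, of order $\sqrt{k\ln(1/\delta)}/\epsilon$ in the range treated by Steinke and Ullman [7].

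Non-negative noise for a single count is studied in [9]. Dagan and Kur [10] obtain approximate privacy for $k$ counts with noise that is always $O(\sqrt{k\ln(1/\delta)}/\epsilon)$, for $\epsilon\le 1$ and a range of $\delta$ that includes $[e^{-\sqrt k},1/2]$ when $k$ is large. Shifting their noise makes it non-negative. The per-attribute notion called partial privacy in [11] is unrelated to the one studied here.

**Outline.** Section 2 states the main theorem and gives the matching mechanisms. Section 3 develops a smoothing lemma, from which Section 4 derives the lower bound. Section 5 treats single records, and Appendix A treats general norms.

## 2 Partial Differential Privacy for Many Bills

### 2.1 Privacy definitions

A mechanism $M$ has countably many outputs, and we write $g_r(x)=\Pr[M(x)=r]$. Fix a symmetric neighbour relation on inputs. For neighbours $x,y$ and an output $r$ with $g_r(x)>0$, the *loss* is
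$$|\ln(g_r(x)/g_r(y))|\in[0,\infty].$$

**Definition 1** ([1]). *$M$ is $(\epsilon,\delta)$-partial if for all neighbours $x,y$:*

1. *every loss is either at most $\epsilon$ or infinite;*
2. *for $r\leftarrow M(x)$, the loss exceeds $\epsilon$ with probability at most $\delta$.*

Our lower bound holds for a larger class.

**Definition 2.** *$M$ is $(\epsilon,\delta)$-gapped if it has Property 2 and no loss lies in $(\epsilon,2\epsilon]$.*

Partial mechanisms are gapped. Gapped mechanisms are *$(\epsilon,\delta)$-approximately private*, meaning that $\Pr[M(x)\in E]\le e^\epsilon\Pr[M(y)\in E]+\delta$ for all neighbours and all events $E$.

**The billing problem.** The input is a vector of bills $x\in\{0,\dots,N\}^k$, and $x,y$ are neighbours if $\|x-y\|_\infty\le1$. An output $r$ determines payments $a(r)\in\mathbb R^k$.

Definition 1 is not closed under post-processing, so we let $r$ carry any auxiliary information. This also covers randomised post-processing: appending its result to $r$ multiplies $g_r$ by a factor independent of $x$, which changes no loss.

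**Definition 3.** *The cost of $M$ is $\max_x \mathbb E\,\frac1k\|a(M(x))-x\|_1$. The mechanism is solvent if $a(r)\ge x$ in every coordinate whenever $g_r(x)>0$.*

For a solvent mechanism the cost is the expected overpayment per bill. Noise of either sign is relevant when rebates are available.

Access to the hourly readings does not avoid our lower bounds. Restrict any mechanism to the data sets in which the first $x_j$ hours of period $j$ are at full load and the others are idle. Neighbouring vectors then give data sets that differ in at most one hour per period.

### 2.2 The optimal cost

**Theorem 1.** *There are absolute constants $c,C_0>0$ with the following property. Let $k,N\ge C_0$, $0<\epsilon\le1$ and $0<\delta\le1/100$, and put*
$$\mu=\min\{N,\ k/\epsilon,\ \sqrt k/\delta\}.$$

1. *Every $(\epsilon,\delta)$-gapped mechanism has cost at least $c\mu$.*
2. *If $\delta\ge e^{-k}$, some solvent $(\epsilon,\delta)$-partial mechanism has cost at most $4\mu$.*
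3. *Let $k\to\infty$ with $\delta=o(\epsilon/\sqrt k)$ and $k/\epsilon=o(N)$. The optimal cost of partial mechanisms, and that of gapped mechanisms, is $(1+o(1))\,k/(2\epsilon)$. If also $\ln(1/\delta)=o(k)$, the optimal solvent cost in both classes is $(1+o(1))\,k/\epsilon$.*

The lower bounds are proved in Section 4. The upper bounds follow from the flat rate, which has cost $N$, and the next two claims. The first uses the $\ell_\infty$ mechanism of [6, 7].

**Claim 1.** *Some $(\epsilon,0)$-partial mechanism has cost at most $(k+1)/(2\epsilon)+1/2$. With $L=\ln(1/\delta)$, some solvent $(\epsilon,\delta)$-partial mechanism has cost*
$$\rho=\lceil (k+\sqrt{2kL}+L)/\epsilon\rceil+1 .$$

*Proof.* Draw $\xi\in\mathbb R^k$ with density proportional to $e^{-\epsilon\|\xi\|_\infty}$, and round it to the nearest $z\in\mathbb Z^k$. All losses of $x+z$ are at most $\epsilon$. The vector $\xi$ is a uniform point of $[-1,1]^k$ times an independent Gamma variable of shape $k+1$ and rate $\epsilon$. Hence $\mathbb E|\xi_j|=(k+1)/(2\epsilon)$, which gives the first statement.

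The variable $\epsilon\|\xi\|_\infty$ is Gamma with shape $k$ and rate 1. It exceeds $k+\sqrt{2kL}+L$ with probability at most $e^{-L}$ [12, Section 2.4], so $\Pr[\|z\|_\infty\ge\rho]\le\delta$. Condition $z$ on $\|z\|_\infty\le\rho$ and pay $x+z+\rho\mathbf 1$. This is solvent and has cost $\rho$ by symmetry. Finite losses remain at most $\epsilon$. An infinite loss requires $\|z\|_\infty=\rho$, whose conditional probability is at most $\Pr[\|z\|_\infty\ge\rho]$. □

The second claim uses the squared-sine distribution from the construction of spherical cubes [13, 14].

**Claim 2.** *Some solvent $(0,\delta)$-partial mechanism has cost at most $2\sqrt k/\delta$.*

*Proof.* Let $W=\lceil\pi\sqrt k/\delta\rceil$, and let $q(z)\propto\prod_j\sin^2(\pi z_j/W)$ on $\{1,\dots,W-1\}^k$. Let $0=t_0<t_1<\cdots$ be the values that $q$ takes on $\mathbb Z^k$. Output $(x+z,s)$ with probability $(t_s-t_{s-1})\mathbf 1[q(z)\ge t_s]$, and pay $x+z$. Then $z$ has law $q$, so the cost is $W/2$.

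Every finite loss is zero. The probability of an infinite loss is $\sum_z(q(z)-q(z+x-y))_+$, the total variation distance between $q$ and its translate. A unit shift of one coordinate has Hellinger affinity $\cos(\pi/W)$. The distance is therefore at most
$$\sqrt{1-\cos^{2k}(\pi/W)}\le\pi\sqrt k/W\le\delta .\qquad □$$

**The cost of failing outright.** Table 1 compares the three notions. In its range, the $\delta$ of partial privacy removes the extra cost of solvency but leaves the linear dependence on $k$.

| Privacy notion | Noise of either sign | Solvent |
|---|---|---|
| Pure | $\Theta(k/\epsilon)$ | $N$ |
| Partial | $\Theta(k/\epsilon)$ | $\Theta(k/\epsilon)$ |
| Approximate [10] | $O(\sqrt{k\ln(1/\delta)}/\epsilon)$ | $O(\sqrt{k\ln(1/\delta)}/\epsilon)$ |

**Table 1.** Optimal cost per bill for large $k$, $\epsilon\le1$, $N\ge k/\epsilon$ and $e^{-\sqrt k}\le\delta\le\epsilon/\sqrt k$.

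**Interpretation in terms of losses.** Theorem 1 also constrains mechanisms that are not partial. In its parameter range, suppose $M$ has Property 2 and cost $\sigma<c\min\{N,\sqrt k/\delta\}$. Then $M$ has a loss in $(t,2t]$ for every $t\in[\epsilon,1]$ with $t<ck/\sigma$, since otherwise it would be $(t,\delta)$-gapped.

The forbidden interval cannot lose its right endpoint. To see this, we give the Gaussian a staircase shape, as [15] does for Laplace noise.

**Proposition 1.** *For $0<\epsilon\le1$ and $0<\delta\le1/2$, there is a mechanism with Property 2 and cost $O(\sqrt{k\ln(1/\delta)}/\epsilon)$ whose losses are all integer multiples of $\epsilon$.*

*Proof.* Let $L=\ln(2e/\delta)$, $\sigma=\sqrt{8kL}/\epsilon$ and $V(z)=\|z\|_2^2/(2\sigma^2)$. Add noise $z\in\mathbb Z^k$ with law $q(z)\propto\exp(-\epsilon\lceil V(z)/\epsilon\rceil)$. All losses are multiples of $\epsilon$.

The law $q$ is at most $e$ times the discrete Gaussian law, which satisfies $\mathbb E e^{\langle t,z\rangle}\le e^{\sigma^2\|t\|_2^2/2}$ [16]. So the cost is at most $e\sigma$. Moreover, for each $v$ with $\|v\|_\infty\le1$, we have $|\langle z,v\rangle|\le\sigma\sqrt{2kL}$ except with probability $\delta$. In that case
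$$|V(z+v)-V(z)|\le\epsilon/2+k/(2\sigma^2)\le\epsilon,$$
and the two ceilings differ by at most one. □

**Limitations.** The constants in our proof are large, so Theorem 1 does not give useful figures for a handful of bills. It also protects an activity that may recur in every period, which is more demanding than protecting a single hour.

## 3 Analytic Building Blocks of the Lower Bound

Under pure privacy, $\ln g_r$ changes slowly along every path. Under partial privacy, the support of $g_r$ can have holes. The definition makes holes rare in each *fixed* direction, whereas a lower bound needs to move in a direction that depends on the output. We deal with this by smoothing the likelihood and its support separately.

In this section $\|\cdot\|$ is any norm on $\mathbb R^k$ and $\|\cdot\|_*$ is its dual. Inputs range over $\mathbb R^k$, and $x,y$ are neighbours if $\|x-y\|\le1$. The functions $g_r$ are Borel.

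**Kernels.** A *$\Lambda$-kernel* is a Lipschitz probability density $\kappa$, supported in the unit ball, such that $\int|\langle\nabla\kappa,v\rangle|\le\Lambda$ whenever $\|v\|\le1$. If $U$ has density $\kappa$, the total variation distance between $U$ and $U+v$ is at most $\Lambda\|v\|/2$. Hence, for every Borel set $E$ and every $\eta>0$,
$$x\mapsto\Pr[x+\eta U\in E]\quad\text{is }\tfrac{\Lambda}{2\eta}\text{-Lipschitz.}\tag{1}$$

**Lemma 1.** *The norm $\ell_\infty$ has a $\pi\sqrt k$-kernel. Every norm has a $(k+1)$-kernel.*

*Proof.* Take $\kappa(u)=\prod_j\cos^2(\pi u_j/2)$ on $[-1,1]^k$. The coordinates of $\nabla\ln\kappa(U)$ are independent, with mean zero and variance $\pi^2$. By Cauchy–Schwarz, $\int|\langle\nabla\kappa,v\rangle|\le\pi\|v\|_2$. For a general unit ball $K$, take $\kappa(u)=(k+1)(1-\|u\|)_+/\mathrm{vol}(K)$. □

**Smoothing.** Let $U$ be drawn from a $\Lambda$-kernel, and put $\bar g_r(x)=\mathbb E\,g_r(x+\eta U)$. Note that $\sum_r\bar g_r=1$. In the next lemma, $\Lambda$ multiplies only the term controlled by $\delta$.

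**Lemma 2.** *Let $M$ be $(\epsilon,\delta)$-gapped with $0<\epsilon\le1$. Let $0<\eta\le1/8$ and $\lambda=\epsilon/(1-4\eta)$. There are locally Lipschitz functions $f_r\ge0$ and Borel functions $b_r\ge0$ such that everywhere*
$$\sum_r b_r\le\delta,\qquad f_r\le5\bar g_r,\qquad \bar g_r\le3f_r+5b_r,$$
*and almost everywhere*
$$\|\nabla f_r\|_*\le\lambda f_r+63\,\Lambda b_r/\eta .$$

*Proof.* Fix $r$ and drop it from the notation. Write $y\approx y'$ if $g(y)$ and $g(y')$ are positive and within a factor $e^\epsilon$ of each other. The gap gives a local form of transitivity:
$$y\approx y',\quad y'\approx y'',\quad \|y-y''\|\le1\quad\Longrightarrow\quad y\approx y''.\tag{2}$$
Indeed, the loss between $y$ and $y''$ is at most $2\epsilon$, and hence at most $\epsilon$.

With $U'$ an independent copy of $U$, define
$$b(x)=\mathbb E\big[g(x+\eta U)\,\mathbf 1[x+\eta U\not\approx x+\eta U']\big].$$
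The two random points are always neighbours, so Property 2 gives $\sum_rb_r(x)\le\delta$.

*The dominant class.* Let $B_x$ be the open ball of radius $2\eta$ around $x$. By (2), $\approx$ is an equivalence relation on $B_x\cap\{g>0\}$. Put
$$\chi(x)=\sup_{t>0}\Pr\big[g(x+\eta U)\in[t,e^\epsilon t]\big].$$
By (1), $\chi$ is $\Lambda/(2\eta)$-Lipschitz.

The values of $g$ on one class fit in a window $[t,e^\epsilon t]$. Conversely, the points of $B_x$ with values in one window lie in one class. So $\chi(x)$ is the supremum of $\Pr[x+\eta U\in C]$ over the classes $C$. In particular,
$$b\ge(1-\chi)\,\bar g.\tag{3}$$
For $x$ in the open set $O=\{\chi>1/2\}$, a unique class $C_x$ has probability $\chi(x)$.

*A local extension.* For $x\in O$, pick $y_0\in C_x$ and use McShane's extension formula [17]:
$$w(x)=\sup\{g(y)e^{-\lambda\|x-y\|}:y\approx y_0\}.$$
We check that this does not depend on $y_0$. The point $y_0$ contributes at least $g(y_0)e^{-2\eta\lambda}$. A point with $\|x-y\|>1-2\eta$ contributes at most
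$$g(y_0)e^{\epsilon-\lambda(1-2\eta)}=g(y_0)e^{-2\eta\lambda},$$
so such points can be omitted. Each remaining $y$ is a neighbour of every point of $C_x$. By (2), whether $y\approx y_0$ holds is then the same for all $y_0\in C_x$.

Thus $w$ is well defined. Since $\epsilon\le1$ and $2\eta\lambda\le1$,
$$g(y)/e\le w(x)\le e\,g(y)\qquad\text{for all }y\in C_x.\tag{4}$$

Next, fix $x_0\in O$ and choose $y_0\in C_{x_0}$ with $\|y_0-x_0\|\le\eta$. For $x$ close to $x_0$ we have $y_0\in B_x$, and $\Pr[x+\eta U\approx y_0]>1/2$ by (1). Hence $y_0\in C_x$, and the same $y_0$ serves throughout a neighbourhood of $x_0$. There $\ln w$ is a supremum of $\lambda$-Lipschitz functions. It follows that $w$ is locally Lipschitz on $O$, with $\|\nabla w\|_*\le\lambda w$ almost everywhere.

*The cut-off.* Let $\varphi$ be 0 on $[0,3/5]$, 1 on $[4/5,1]$, and linear in between. Put $f=w\,\varphi(\chi)$ on $O$ and $f=0$ elsewhere. This function is locally Lipschitz, because it vanishes on the open set $\{\chi<3/5\}$.

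Averaging (4) over $C_x$ gives $w\chi\le e\bar g$. So $w\le5\bar g$ where $\chi\ge3/5$, and $f\le5\bar g$ everywhere.

Where $\chi\le4/5$, inequality (3) gives $\bar g\le5b$. Where $\chi>4/5$, we have $f=w$. There the class $C_x$ contributes at most $ew$ to $\bar g$, by (4). The other points are inequivalent to every point of $C_x$, so they contribute at most $b/\chi$. In both cases $\bar g\le3f+5b$.

Finally, $\varphi(\chi)$ is locally constant outside $\{3/5\le\chi\le4/5\}$. On that set $w\le5\bar g\le25b$. The product rule gives
$$\|\nabla f\|_*\le\lambda f+25b\cdot 5\cdot\frac{\Lambda}{2\eta}.\qquad □$$

## 4 Proof of the Lower Bound

We return to the billing problem. As in the van Trees inequality [18], we compare the accuracy of an estimator with the derivative of its likelihood. Set $\beta=1$ for solvent mechanisms and $\beta=2$ for unrestricted ones.

**Lemma 3.** *Let $M$ be $(\epsilon,\delta)$-gapped on $\{0,\dots,N\}^k$, with $\epsilon,\eta,\lambda$ as in Lemma 2. For $\rho,\tau>0$ put*
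$$p=\min_x\Pr\big[\tfrac1k\|a(M(x))-x\|_1\le\rho\big],\qquad G=\frac{k}{\beta(\rho+\tau+4)}-\lambda .$$
*If $G>0$, then*
$$\frac{p-5\delta}{3}\,G\ \le\ \frac{200\sqrt k\,\delta}{\eta}+\frac5\tau+\frac{10k}N.\tag{5}$$

*Proof.* For $u\in\mathbb R^k$, let $[u]$ be obtained by rounding each coordinate down and clamping it to $\{0,\dots,N\}$. This map sends $\ell_\infty$-neighbours to neighbours, so $u\mapsto M([u])$ is gapped. Apply Lemma 2 to it with $\Lambda=\pi\sqrt k$.

Let $Q=[0,N+1]^k$, and let $\mathbb E_Q$ denote the average over $u\in Q$. For $u\in Q$ we always have
$$\|[u+\eta U]-u\|_\infty\le2.\tag{6}$$
Put $Y_r(u)=\frac1k\|a(r)-u\|_1$. Let $\psi$ be 1 up to $\rho+2$, 0 from $\rho+2+\tau$ on, and linear in between. Define
$$F_r=f_r\,\psi(Y_r),\qquad A=\mathbb E_Q\sum_rF_r .$$

By (6), $\sum_r\bar g_r\mathbf 1[Y_r\le\rho+2]\ge p$ on $Q$. Lemma 2 therefore gives $A\ge(p-5\delta)/3$. It also gives $\sum_rF_r\le\sum_r f_r\le5$ everywhere. Since $\|\nabla Y_r\|_1\le1$ and $63\pi<200$,
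$$\mathbb E_Q\sum_r\|\nabla F_r\|_1\le\lambda A+\frac{200\sqrt k\,\delta}\eta+\frac5\tau.\tag{7}$$

We now bound the left side from below. Let $h:[0,N+1]\to[0,\infty)$ be the restriction of $F_r$ to a segment crossing $Q$ parallel to axis $j$. Then
$$\int|h'|+h(0)+h(N+1)\ge2\max h.$$

Put $d(t)=|a_j(r)-t|+2$. For every $s>0$, the set $\{t:h(t)>0,\ d(t)\le s\}$ has length at most $\beta s$. This is clear for $\beta=2$. If $M$ is solvent, $h(t)>0$ implies $\bar g_r>0$ at that point, so $a_j(r)-t\ge-2$ by (6). The set is then contained in $\{t:-2\le a_j(r)-t\le s-2\}$.

Integrating this length bound gives $\int h\cdot(s-d)_+\le(\beta s^2/2)\max h$. Hence
$$\int|h'|+h(0)+h(N+1)\ge\frac4{\beta s^2}\int h\cdot(s-d).$$
Integrate over the other coordinates, divide by the volume of $Q$, and sum over $j$ and $r$. The endpoint terms total at most $10k/(N+1)$. We obtain
$$\mathbb E_Q\sum_r\|\nabla F_r\|_1+\frac{10k}N\ge\frac{4k}{\beta s^2}\,\mathbb E_Q\sum_rF_r\,(s-2-Y_r).$$

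Where $F_r>0$ we have $Y_r+2\le\rho+\tau+4$. With $s=2(\rho+\tau+4)$, the right side is thus at least $kA/(\beta(\rho+\tau+4))$. Combining this with (7) bounds $AG$ by the right side of (5). □

*Proof of Theorem 1, Part 1.* Take $\beta=2$, $\eta=1/8$ and $\rho=\tau=c_1\mu$, where $c_1=10^{-6}$. For large $C_0$ we have $c_1\mu\ge4$. Since $\lambda=2\epsilon\le2k/\mu$,
$$G\ge\frac k\mu\Big(\frac1{6c_1}-2\Big)\ge\frac k{12c_1\mu}.$$
The right side of (5) is at most $1610\,k/\mu+5/(c_1\mu)$. Hence
$$\frac{p-5\delta}3\le12\cdot1610\,c_1+\frac{60}k,$$
which gives $p<1/2$ for $k\ge1000$. On some input, the error therefore exceeds $c_1\mu$ with probability at least $1/2$. The cost is at least $c_1\mu/2$. □

*Proof of Theorem 1, Part 3.* Fix $\gamma\in(0,1)$, and take
$$\rho=\frac{(1-\gamma)k}{\beta\epsilon},\qquad\tau=\frac{\gamma k}{2\beta\epsilon},\qquad\eta=\frac\gamma{16}.\tag{8}$$
For large $k$,
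$$G=\frac{\epsilon}{1-\gamma/2+o(1)}-\frac\epsilon{1-\gamma/4}\ge\frac{\gamma\epsilon}5 .$$
Each term on the right of (5) is $o(\epsilon)$, so $p\to0$. The cost is at least $(1-p)\rho$, and $\gamma$ was arbitrary. Claim 1 gives the matching upper bounds. □

## 5 Partial Privacy for a Single Record

Now let a data set consist of $n$ records from a finite set, with neighbours differing in one record. This is the hourly privacy of [1]. Here partial privacy can simulate approximate privacy, at a price that depends on $n$.

**Theorem 2.**

1. *For $0<\epsilon\le1$, every $(\epsilon,\delta)$-approximately private mechanism on $n$ records is a post-processing of a $(4\epsilon,16n\delta/\epsilon)$-partial mechanism.*
2. *Fix any $\epsilon,\epsilon'>0$. There is $c'>0$ such that, for all large $n$, there are $\delta=n^{-\Theta(1)}$ and an $(\epsilon,\delta)$-approximately private mechanism $M$ on $\{0,1\}^n$ with the following property. If a post-processing of an $(\epsilon',\delta')$-partial mechanism is within total variation distance $\gamma$ of $M$ on every data set, then $\delta'+\gamma\ge c'n\delta$.*

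### 5.1 The conversion

Part 1 adapts the union bound over records used by Kasiviswanathan and Smith [19].

*Proof of Part 1.* Let $D^{(i)}$ be $D$ with record $i$ set to a fixed default. Call $r$ *good* for $D$ if, for every $i$, the numbers $g_r(D)$ and $g_r(D^{(i)})$ are within a factor $e^{2\epsilon}$. The new mechanism draws $r\leftarrow M(D)$. It outputs $(r,\bot)$ if $r$ is good for $D$, and $(r,D)$ otherwise.

Let $P,P'$ be the output laws of $M$ on two neighbours, and let $E=\{r:P(r)>e^{2\epsilon}P'(r)\}$. Then $P(E)\le e^{-\epsilon}P(E)+\delta$, so $P'(E)\le P(E)\le2\delta/\epsilon$. Hence $M(D)$ fails to be good for $D$ with probability at most $\theta=4n\delta/\epsilon$.

Suppose $D\ne D'$ differ in record $i$. A common output has the form $(r,\bot)$ with $r$ good for both. Since $D^{(i)}=D'^{(i)}$, its loss is at most $4\epsilon$. Any other output on $D$ has $r$ bad for $D$, or else bad or impossible for $D'$. This has probability at most $\theta+e^\epsilon\theta+\delta\le16n\delta/\epsilon$. □

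### 5.2 The factor $n$ is necessary

The hard mechanism leaks a random record, with a strength that grows gradually as the data set approaches a small region. A partial mechanism can only imitate the strong leak by sometimes disclosing the record. We show that these disclosures either spread far beyond the region or force other disclosures where they stop.

*Proof of Part 2.* Put
$$\ell=\lceil\log_2n\rceil,\qquad q=\lceil4e^{\epsilon'}\rceil+2,\qquad m=q\ell,\qquad s=\lceil(\epsilon'+\ln3)/\epsilon\rceil,$$
and take $n$ large enough that $m\le n/2$.

*The mechanism.* Draw $z\in\{0,1\}^m$ and $i\in\{m+1,\dots,n\}$ uniformly. Let $T$ be the Hamming distance between $z$ and the first $m$ records, and let $\alpha=\epsilon(\ell+s-T)_+$. Output $(z,i,y)$, where the bit $y$ equals $D_i$ with probability $e^\alpha/(1+e^\alpha)$.

Changing one of the first $m$ records changes $\alpha$ by at most $\epsilon$, so it changes each output probability by a factor of at most $e^\epsilon$. Changing a later record matters only if that record is selected and $T<\ell+s$. So $M$ is $(\epsilon,\delta)$-approximately private with
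$$\delta=\Pr[T<\ell+s]/(n-m).$$
Since $2^{-m}/n\le\delta\le2/n$, we have $\delta=n^{-\Theta(1)}$.

Write $p_t=\Pr[T=t]$. The ratio $p_{t+1}/p_t=(m-t)/(t+1)$ is at least 2 for $t<\ell$ and at most $q$ for $t\ge\ell$. Hence
$$n\delta\le4q^s p_\ell.\tag{9}$$

*Disclosures spread.* Let $g_r$ now denote the likelihoods of the partial mechanism. After appending the post-processed value, each output $r$ determines a triple $(z,i,y)$. Write $D^j$ for $D$ with bit $j$ flipped, and put
$$h_{r,j}(D)=g_r(D)\,\mathbf 1[g_r(D^j)=0].$$
For $j\le m$ and $i=i(r)$,
$$h_{r,i}(D)\le h_{r,j}(D)+e^{\epsilon'}h_{r,i}(D^j)+e^{2\epsilon'}h_{r,j}(D^{ij}).\tag{10}$$
To see this, suppose the left side is positive. The path $D,D^j,D^{ij},D^i$ then starts inside the support of $g_r$ and ends outside it. Until its first exit, each step changes $g_r$ by a factor of at most $e^{\epsilon'}$. The three terms correspond to the three possible first exits.

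Summing over the pairs $(r,D)$ with $T=t$, define
$$H_t=2^{-n}\sum h_{r,i(r)}(D),\qquad X_t=2^{-n}\sum\frac1m\sum_{j\le m}h_{r,j}(D).$$
Property 2 gives $\sum_tX_t\le\delta'$. With a union bound over $i$, it also gives $H_t\le n\delta'$.

Sum (10) over the pairs with $T=t$ and over the $m-t$ flips $j$ that increase $T$. Each data set at distance $t+1$ is reached $t+1$ times, so
$$(m-t)H_t\le mX_t+e^{\epsilon'}(t+1)H_{t+1}+e^{2\epsilon'}mX_{t+1}.$$
For $t<2\ell$, our choice of $q$ turns this into
$$H_t\le\tfrac12H_{t+1}+2X_t+2e^{2\epsilon'}X_{t+1}.$$
Iterating from $\ell$ to $2\ell$ gives
$$H_\ell\le2^{-\ell}n\delta'+4e^{2\epsilon'}\delta'\le5e^{2\epsilon'}\delta'.\tag{11}$$

*Disclosures are needed.* Run the partial mechanism on a uniform $D$. For each $r$, pairing $D$ with $D^{i(r)}$ shows that
$$\Pr[T=\ell,\ y=D_i]\le e^{\epsilon'}\Pr[T=\ell,\ y\ne D_i]+H_\ell .$$
Both probabilities are within $\gamma$ of their values under $M$. Since $e^{\epsilon s}\ge3e^{\epsilon'}$,
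$$H_\ell+(1+e^{\epsilon'})\gamma\ \ge\ p_\ell\,\frac{e^{\epsilon s}-e^{\epsilon'}}{1+e^{\epsilon s}}\ \ge\ \frac{p_\ell}2 .$$
Together with (9) and (11), this proves the claim. □

**Using the records.** Suppose each record lies in $\{0,1\}^k$ and we want to release their sum $x$. The usual pure and approximate mechanisms look only at $x$. Under partial privacy this restriction is expensive.

**Corollary 1.** *Let $k,n\ge C_0$, $0<\epsilon\le1$ and $0<\delta\le1/100$. Every $(\epsilon,\delta)$-partial mechanism that depends only on the sum has cost at least $c\min\{n,k/\epsilon,\sqrt k/\delta\}$. One that reads the records can achieve cost $O(\sqrt{k\ln(n/(\epsilon\delta))}/\epsilon)$.*

*Proof.* Any two sums at $\ell_\infty$-distance one arise from neighbouring data sets, so Theorem 1 applies with $N=n$. For the upper bound, apply Theorem 2 to the rounded Gaussian mechanism with parameters $(\epsilon/4,\ \epsilon\delta/(64n))$. □

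For $\epsilon=1$, $n=k$ and $\delta=k^{-2}$, the two costs are $\Omega(k)$ and $O(\sqrt{k\ln k})$.

## 6 Conclusions

A small probability of outright disclosure lets a customer always cover their bills. For a recurring activity and $\delta\le\epsilon/\sqrt k$, it does not give the square-root saving of approximate privacy. That saving requires losses slightly above the budget, and allowing the single extra value $2\epsilon$ is enough to obtain it.

For single records, a general conversion must multiply $\delta$ by order $n$. Our example for this is built for the purpose. We leave open whether the $\ln n$ term in Corollary 1 is necessary for sums when $n$ is much larger than $1/\delta$.

## A General Norms

The appendix of [1] considers protecting all pairs of behaviours whose statistics lie within a given distance. Lemma 2 applies to such a relation for every norm. When the error is measured in that norm and $\delta$ is small, the pure $K$-norm mechanism of [6] remains asymptotically optimal.

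**Theorem 3.** *For each $k$ let $\|\cdot\|$ be any norm on $\mathbb R^k$, with inputs and neighbours as in Section 3. Let $k\to\infty$ with $0<\epsilon\le1$ and $\delta=o(\epsilon/k)$. The infimum of $\sup_x\mathbb E\|a(M(x))-x\|$ over $(\epsilon,\delta)$-partial mechanisms, and over $(\epsilon,\delta)$-gapped mechanisms, is $(1+o(1))\,k/\epsilon$.*

*Proof.* Noise with density proportional to $e^{-\epsilon\|\xi\|}$ has expected norm $k/\epsilon$. Adding it and rounding the result to a fine grid gives the upper bound.

For the lower bound, put $p=\inf_x\Pr[\|a(M(x))-x\|\le\rho]$ and apply Lemma 2 with $\Lambda=k+1$. For $\zeta>0$, let $\nu$ be the probability density proportional to $e^{-\zeta\|x\|}$. With $\psi$ as in Lemma 3, define
$$F_r(x)=\nu(x)\,f_r(x)\,\psi(\|x-a(r)\|),\qquad A=\sum_r\int F_r .$$
As before, $A\ge(p-5\delta)/3$. Each $F_r$ is Lipschitz with compact support, so integration by parts gives
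$$k\int F_r=-\int\langle x-a(r),\nabla F_r\rangle\le(\rho+\tau+2)\int\|\nabla F_r\|_* .$$
Summing over $r$ and using Lemma 2,
$$\Big(\frac k{\rho+\tau+2}-\lambda-\zeta\Big)A\le\frac{63(k+1)\delta}\eta+\frac5\tau .$$
Fix $\gamma\in(0,1)$, use the parameters (8) with $\beta=1$, and take $\zeta=\gamma\epsilon/10$. The bracket is eventually at least $\gamma\epsilon/10$, and the right side is $o(\epsilon)$. Hence $p\to0$, and the worst-case expected error is at least $(1-o(1))(1-\gamma)k/\epsilon$. Since $\gamma$ was arbitrary, the theorem follows. □
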